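# Stable Contribution-Aware Access Rules in Federated Learning: A Three-Participant Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participant-centric federated learning (FL), the server can discourage free-riding by withholding the model from anyone who trains on less than a threshold batchsize. Huang et al. showed that the resulting game may have no pure Nash equilibrium. We ask what participants below the threshold must receive if an equilibrium is to exist for all linear costs and data capacities. We answer this for any fixed differentiable, increasing, strictly concave learning curve, for rules whose reward for small contributions grows with the others' batchsize, and for populations in which someone always meets the threshold. Such a rule guarantees a pure equilibrium if and only if it does so for populations of at most three. Equivalently, once the others supply at least the threshold, the slope bridging each non-concave part of the rule must not move with their batchsize. In that range, a pro-rata rule is the only stable rule that keeps the best responses of the hard threshold. When everyone has enough data to meet the threshold, it also has an equilibrium that weakly Pareto dominates any given equilibrium obtained by removing participants. Finally, we give a counterexample to an existence theorem of Karimireddy, Guo and Jordan.

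## 1 Introduction

In participant-centric FL, users train a model for their own use and no money changes hands. The server's main incentive tool is therefore access to the model. Huang et al. [1] analyzed two ways of using it. In contribution-oblivious FL (COFL), everyone receives the model. An equilibrium always exists, but many participants free-ride. In contribution-aware FL (CAFL), only those who meet a minimum batchsize receive it. This curbs free-riding, but a pure equilibrium may fail to exist. The algorithm of [1] then removes participants until one does.

Between these two rules lie many others. The server could offer several model tiers, release the model with some probability, or share part of the others' gradients. This raises our main question: *which access rules have a pure equilibrium for every population?* Standard fixed-point theorems give only sufficient conditions, and they point in different directions: convex, increasing or decreasing best responses. A designer also needs to answer a second question: *can the threshold be repaired without losing its incentives or removing anyone?*

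We call a rule *stable* if it has a pure equilibrium for every population containing a participant who always meets the threshold. Batchsizes are real numbers, as in [1], and data capacities are arbitrary. Our contributions are the following.

- *Characterization of stable rules.* For rules whose reward for small contributions grows with the others' batchsize, we give a necessary and sufficient condition for stability (Theorem 3). The rule need not be continuous in a participant's own contribution. Every failure is witnessed by at most three participants. Within this class, convexity of best responses is the only source of a guarantee, up to countably many exceptional costs for each capacity.

- *The unique repair of CAFL.* A pro-rata rule has a pure equilibrium for every population. Where the others supply at least the threshold, it is the only stable rule that preserves the CAFL best responses (Theorem 4). If all capacities reach the threshold, it can match or improve every participant's utility under any equilibrium obtained by removal (Theorem 5).

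- *Consequences for other proposals.* Under the utility of [1], sharing a fraction $(x/t)^\gamma$ of the others' data for a contribution $x$ below the threshold $t$ is stable exactly when $\gamma\le2$ (Theorem 6). The existence theorem of [2, Theorem 3.3], which allows non-concave rules, is false as stated (Proposition 4).

Section 2 sets up the model and Section 3 characterizes stability. Sections 4 and 5 treat pro-rata access and partial sharing, and Section 6 gives two examples. Sections 7 and 8 contain related work and the conclusion. The proofs are in the appendices.

## 2 System Model

### 2.1 Participant Utility Function

Participant $k\in\{1,\dots,K\}$ chooses a batchsize $x_k\in[0,c_k]$, where $c_k>0$ is his capacity. The global batchsize is $B=\sum_kx_k$, and $S_k=B-x_k$ is the part supplied by the others. A model trained with batchsize $B$ is worth $\theta_kg(B)$ to him, and his training cost is $A_kx_k$. As shown in [1], the optimal CPU speed does not depend on the others' choices, so it is absorbed into $A_k$.

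The learning curve $g$ is fixed. It is continuous, strictly increasing and strictly concave on $[0,\infty)$, differentiable on $(0,\infty)$, and satisfies $g(0)=0$. The curve used in [1] is

$$g_\xi(B)=\ln\bigl(1+\xi\sqrt B\bigr),\qquad \xi>0. \tag{1}$$

We divide utilities by $\theta_k$ and call $p_k=A_k/\theta_k>0$ the participant's *price*. His *type* is $(p_k,c_k)$, and a *population* is a finite list of types.

### 2.2 Access Rules

Let $v(x,S)$ be the expected model value delivered to a participant who contributes $x$ when the others contribute $S$. We write $t>0$ for the threshold $B_{th}$ of [1].

**Definition 1.** An *access rule* is a function $v:[0,\infty)^2\to[0,\infty)$ such that:

- **(R1)** $v(x,S)\le g(x+S)$, with equality when $x\ge t$.
- **(R2)** $v(\cdot,S)$ is nondecreasing and right-continuous.
- **(R3)** For each $c$, the map $S\mapsto v(\cdot,S)$ is continuous in the supremum norm on $[0,c]$.

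COFL is the rule $v=g(x+S)$. CAFL is the rule with $v=0$ for $x<t$.

**Definition 2.** An access rule is *contribution-aware on* $[0,\delta]$, where $0<\delta\le t$, if each increment

$$S\mapsto v(x',S)-v(x,S),\qquad 0\le x<x'\le\delta,$$

is either strictly increasing or identically zero on $[t,\infty)$, and the increment from $0$ to $\delta$ is strictly increasing. The rule is *contribution-aware* if this holds for some $\delta$.

In words, starting to contribute is worth more in a larger federation. Since $\delta$ may be arbitrarily small, the condition leaves the rest of the rule free. CAFL satisfies it with $\delta=t$, and COFL does not satisfy it.

## 3 Stability of Access Rules

### 3.1 Game Formulation and Best Response

**Game 1 (access game of $v$).**

- *Players:* the participants $1,\dots,K$.
- *Strategies:* $x_k\in[0,c_k]$.
- *Utilities:* $v(x_k,S_k)-p_kx_k$.

Throughout, equilibrium means pure Nash equilibrium. By (R2) and (R3), $v$ is upper semicontinuous, so best responses exist.

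**Definition 3.** A participant is an *anchor* if all his best responses, to all strategies of the others, are at least $t$. A population with an anchor is *anchored*. A rule is *stable* if every anchored population has an equilibrium.

In CAFL, anyone who could profitably train a threshold batch alone is an anchor. The example without equilibrium in [1, Table 1] is anchored.

Let $\hat v_c(\cdot,S)$ be the least concave majorant, or envelope, of $v(\cdot,S)$ on $[0,c]$, and set

$$G_c=\{(m,S):\ 0<m<c,\ S\ge0,\ v(m,S)<\hat v_c(m,S)\}.$$

If $(m,S)\in G_c$, then $m$ lies in an interval $(a,b)$ on which the envelope is affine and strictly above $v$, with equality at $a$ and $b$. We call $(a,b)$ the *gap* at $(m,S)$ and write $\sigma_c(m,S)$ for the slope of the envelope on it.

**Proposition 1.** *The set $G_c$ is open in $(0,c)\times[0,\infty)$. On it, $\sigma_c$ is positive, continuous and locally independent of $m$. Let $(a,b)$ be the gap at $(m,S)$, with slope $\sigma$. For a participant of type $(p,c)$ facing $S$:*

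1. *If $p<\sigma$, then $b$ is strictly better than every $x\le m$.*
2. *If $p>\sigma$, then $a$ is strictly better than every $x\in[m,c]$.*
3. *If $p=\sigma$, then $a$ and $b$ are best responses and no point between them is.*

The slope of a gap is thus the price at which a participant jumps across it. Above the threshold, participants behave as in [1].

**Proposition 2.** *If $p=g'(\beta)$ and $z=\min\{c,\beta-S\}\ge t$, then $z$ is the unique best response of type $(p,c)$ to $S$.*

Both propositions are proved in Appendix A.1.

**Definition 4.** Suppose $t\le S_1<S_2$ and $\{m\}\times[S_1,S_2]\subset G_c$ for some $c$ and $m$. The rule has a *rising gap* if $\sigma_c(m,S_1)<\sigma_c(m,S_2)$, and a *falling gap* if $\sigma_c(m,S_1)>\sigma_c(m,S_2)$. Either is a *moving gap*.

For example, CAFL has the rising gap $(0,t)$, with slope $g(S+t)/t$.

### 3.2 Characterization of Stable Rules

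We first show that each kind of moving gap destroys equilibrium (Theorems 1 and 2), and then that nothing else does (Theorem 3).

**Theorem 1.** *If an access rule has a rising gap, then some anchored population of two participants has no equilibrium.*

See Appendix A.2. One participant jumps up when the other contributes more, and the other cuts back in response. This extends the example of [1] to arbitrary rules. The difficulty is that the endpoints of the gap may vary irregularly with $S$.

**Proposition 3.** *Let $v$ be contribution-aware on $[0,\delta]$. If $v(\cdot,S)$ is not concave on $[0,\delta]$ for some $S\ge t$, then $v$ has a rising gap.*

**Theorem 2.** *If a contribution-aware rule has a falling gap, then some anchored population of at most three participants has no equilibrium.*

See Appendices A.3 and A.4. Downward jumps are harmless when all best responses decrease [9], [10]. A contribution-aware rule, however, gives some small participants increasing best responses, and one such participant is enough to cause a cycle.

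**Theorem 3.** *For a contribution-aware access rule, the following are equivalent.*

- *(a) The rule is stable.*
- *(b) Every anchored population of at most three participants has an equilibrium.*
- *(c) The rule has no moving gap.*
- *(d) For each capacity $c$ and all but countably many prices $p$, the best responses of type $(p,c)$ form an interval at every $S\ge t$.*

*Moreover, for any access rule that is concave in $x$ at every $S\ge0$, every population has an equilibrium, anchored or not.*

**Corollary 1.** *A rule that is contribution-aware on all of $[0,t]$ is stable if and only if $v(\cdot,S)$ is concave for every $S\ge t$.*

See Appendix A.5. Proposition 3 and Theorem 1 also show that adding tiers cannot repair CAFL. Suppose a rule gives nothing below its lowest tier $\tau\in(0,t]$, and the value of that tier strictly increases with $S$. Then it is contribution-aware and non-concave on $[0,\tau]$, so it is unstable whatever the higher tiers are.

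### 3.3 Sharpness of the Characterization

**A stable rule need not be concave or continuous.** For $x<t$, let

$$v(x,S)=\min\{2x/t,1\}\,\bigl(g(S+t)-g(t)/2\bigr).$$

Condition (R1) follows from concavity of $g$ and from $g(S+t)-g(S+t/2)\le g(t)-g(t/2)\le g(t)/2$. The rule is contribution-aware on $[0,t/2]$. Its only gap is $(t/2,t)$, for $c\ge t$, and the slope there is the constant $g(t)/t$. Hence it is stable. A jump at the threshold is therefore compatible with stability. The jump in CAFL is harmful because its height grows with the federation.

**Contribution-awareness cannot be dropped.** Let $v(x,S)=g(S)$ for $x<t$, so that small batches are ignored but nobody is excluded. The gap $(0,t)$ has slope $(g(S+t)-g(S))/t$ and is falling. However, contributions in $(0,t)$ are strictly dominated by $0$. On the remaining compact strategy sets, $g(B)-\sum_kp_kx_k$ is a continuous exact potential, and any maximizer is an equilibrium.

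## 4 Pro-Rata FL Game

### 4.1 Formulation and Uniqueness

The *pro-rata rule* is the concave envelope of CAFL:

$$v^*(x,S)=\begin{cases}\dfrac xt\,g(S+t),&x<t,\\[4pt] g(S+x),&x\ge t.\end{cases} \tag{2}$$

It satisfies (R1), since $(x/t)g(S+t)\le g(xS/t+x)\le g(S+x)$ for $x\le t$. With risk-neutral participants, the server can implement it by releasing the model with probability

$$\frac xt\cdot\frac{g(S+t)}{g(S+x)}$$

to a participant with $0<x<t$, and never to one with $x=0$. This requires no knowledge of types.

We say that a rule *preserves the CAFL responses* if, for every $S$ and every type with $c\ge t$, each CAFL best response is also a best response under the rule.

**Theorem 4.** *The pro-rata rule preserves the CAFL responses, and every population has an equilibrium under it. Every stable access rule that preserves the CAFL responses equals $v^*$ whenever $S\ge t$.*

See Appendix B.1. In particular, the obvious smoothing of CAFL fails. Releasing the model with probability $x/t$ gives a continuous rule that lies strictly below $v^*$ on $(0,t)$. It has the same rising gap as CAFL and is unstable.

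### 4.2 Equivalent Form and Computation of Equilibria

Define $\beta_k=\sup\{B>0:g'(B)\ge p_k\}$, with $\beta_k=0$ if this set is empty. Define $\psi_k=g^{-1}(p_kt)$, with $\psi_k=\infty$ if $g$ never reaches $p_kt$. In the notation of [1], $\psi_k=\Phi_k+t$. For $c_k\ge t$ and $B\ge t$, put

$$R_k(B)=\begin{cases}\{c_k\},&B<\beta_k,\\ [t,c_k],&B=\beta_k,\\ \bigl\{\min\{t,\max\{0,B+t-\psi_k\}\}\bigr\},&B>\beta_k.\end{cases} \tag{3}$$

**Theorem 5.** *Suppose $c_k\ge t$ for all $k$.*

1. *A profile with global batchsize $B\ge t$ is a pro-rata equilibrium if and only if $x_k\in R_k(B)$ for all $k$.*
2. *Remove any set of participants, giving them utility zero, and let $x^0$ be a CAFL equilibrium of the rest. The full population has a pro-rata equilibrium in which the global batchsize and every participant's utility are at least as large as under $x^0$.*

See Appendix B.2. Part 2 applies in particular to the refined CAFL equilibria of [1].

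The correspondence $R=\sum_kR_k$ is piecewise affine, with breakpoints among the $3K$ numbers $\beta_k$, $\psi_k-t$ and $\psi_k$. Given these numbers, sorting them and solving $B\in R(B)$ piece by piece finds all equilibrium batchsizes $B\ge t$ in $O(K\log K)$ arithmetic operations.

## 5 Partial-Sharing FL Game

A server may instead let each participant use his own data and a fraction of the others' data:

$$v(x,S)=g_\xi\bigl(x+\phi(x)S\bigr). \tag{4}$$

Here $\phi:[0,\infty)\to[0,1]$ is nondecreasing and right-continuous, and equals $1$ on $[t,\infty)$. This is an access rule.

**Theorem 6.** *For the rule (4):*

1. *If $\sqrt\phi$ is concave, then every population has an equilibrium for every $\xi>0$.*
2. *If $\sqrt\phi$ is not concave, then the rule is unstable for all sufficiently small $\xi$.*
3. *For any fixed $\xi,t,\gamma>0$, the rule with $\phi(x)=\min\{(x/t)^\gamma,1\}$ is stable if and only if $\gamma\le2$.*

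See Appendix C. The power rules approach unrestricted sharing as $\gamma\to0$ and a hard threshold on sharing as $\gamma\to\infty$. The quadratic rule is the strictest stable one among them.

## 6 Examples

### 6.1 The Instance of Huang et al.

The instance in [1, Table 1] has $t=20$, $c_1=c_2=100$, $\beta_1\approx45$, $\beta_2\approx2.97$ and $\psi_2\approx54.97$. CAFL has no equilibrium, and the refinement of [1] removes participant 2. By (3), the pro-rata game has an equilibrium with $B=\beta_1$ and $(x_1,x_2)\approx(34.97,10.03)$. The global batchsize is the same as under removal. Participant 2 still has utility zero, and participant 1 trains on about ten fewer samples.

### 6.2 Truncated Concave Rules

Karimireddy, Guo and Jordan [2] use linear costs, unbounded contributions and an accuracy curve $\max\{0,f(B)\}$, where $f$ is continuous, nondecreasing and concave. They call a rule feasible if it delivers at most the accuracy of the pooled data. They call it individually rational if it delivers at least the accuracy of one's own data.

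Their Theorem 3.3 asserts that every feasible rule of the form $\max\{0,\nu\}$ has a pure equilibrium, provided $\nu$ is continuous and is concave in one's own contribution. But truncation at zero can create a rising gap.

**Proposition 4.** *Let $f(B)=(B-1)/(B+1)$ and $\nu(x,S)=f(x+S)-\max\{0,1-x\}$. The rule $\max\{0,\nu\}$ satisfies the hypotheses of [2, Theorem 3.3] and is individually rational. With two participants of unit costs $1/8$ and $11/20$, it has no pure equilibrium.*

See Appendix D. The example concerns only this general existence statement, and not the particular mechanisms designed in [2].

## 7 Related Work

**Equilibria in FL.** The closest work is [1], from which we take the model, the threshold and the first example without equilibrium. Zhang, Ma and Chen [3] analyze free-riding equilibria in cross-silo FL. Blum et al. [4] study agents with accuracy requirements. They prove existence under derivative bounds and give a counterexample with integer strategies. Yi, Niu and Wei [5] characterize the equilibria of a binary participation game. These works treat particular games or give sufficient conditions. We know of no earlier necessary and sufficient condition on the access rule.

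**Model rewards.** Karimireddy, Guo and Jordan [2] tie the delivered accuracy to the contribution. Xu et al. [6] reward clients with sparsified gradients. Wu et al. [7] give each client updates from a contribution-dependent share of the others, and rule (4) is a stylized version of this idea.

**Game theory.** Classical existence results use convex best responses, increasing best responses [8], or decreasing best responses to an aggregate [9], [10]. Roberts and Sonnenschein [11] showed that discontinuous reactions can destroy equilibrium in oligopoly. Liu, Oudjane and Wan [12] obtain approximate equilibria in large nonconvex aggregative games. Our question is modeled on the necessity theorems of Harks and Klimm [13] for congestion games and of Gopalakrishnan, Marden and Wierman [14] for cost sharing.

Several of our tools are standard: concave envelopes, monotone comparative statics [8], and best responses expressed in terms of the aggregate [9], [15]. The counting step in Appendix A.2 is the classical argument of W. H. Young on one-sided limit values.

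## 8 Conclusion

A contribution-aware access rule has an equilibrium for every anchored population exactly when none of its gaps moves, and three participants suffice to expose any failure. This explains why CAFL fails and singles out pro-rata access as its repair.

Two questions remain open. Our counterexamples may use a participant whose capacity is below the threshold, which [1] excludes, so more rules might be stable if such participants are ruled out. Also, when unanchored populations are allowed, the absence of moving gaps remains necessary for contribution-aware rules and concavity is sufficient, but we have no exact condition.

## Appendix A: Proofs for Section 3

### A.1 Propositions 1 and 2

The value $\hat v_c(m,S)$ is the supremum of the heights at $m$ of chords of $v(\cdot,S)$. By upper semicontinuity, it is attained. If $(m,S)\in G_c$, the line through an optimal chord majorizes $v(\cdot,S)$ on $[0,c]$. It touches $v(\cdot,S)$ on a closed set that has points on both sides of $m$. The nearest such points are the endpoints $a$ and $b$ of the gap.

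Taking envelopes does not increase distances in the supremum norm, and concave functions are continuous on $(0,c)$. By (R3), $\hat v_c$ is therefore continuous on $(0,c)\times[0,\infty)$. Since $v$ is upper semicontinuous, $G_c$ is open. On any rectangle $[m_1,m_2]\times J\subset G_c$,

$$\sigma_c(m,S)=\frac{\hat v_c(m_2,S)-\hat v_c(m_1,S)}{m_2-m_1}, \tag{5}$$

which is continuous and independent of $m$. The slope is positive because

$$v(a,S)\le v(m,S)<v(a,S)+\sigma(m-a).$$

Statement 3 restates the properties of the line. It implies that, for $p<\sigma$ and $x\le m$, the payoff of $b$ exceeds that of $x$ by at least $(\sigma-p)(b-x)>0$. This is statement 1, and statement 2 is symmetric.

For Proposition 2, $z$ is the unique maximizer of $g(x+S)-px$ on $[0,c]$. By (R1), this function majorizes the payoff and equals it at $z$. ∎

### A.2 Theorem 1

Take $c,m,S_1,S_2$ from a rising gap, and write $\sigma(S)=\sigma_c(m,S)$. For $p\in(\sigma(S_1),\sigma(S_2))$, let $s(p)$ be the first $S\in[S_1,S_2]$ with $\sigma(S)=p$. Then $s(p)>S_1$, the function $s(\cdot)$ is strictly increasing, and $\sigma<p$ on $[S_1,s(p))$. Let $(a(p),b(p))$ be the gap at $(m,s(p))$.

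*Choice of price.* We claim that there are $p$ and a sequence $p_n>p$ with

$$(s(p_n),b(p_n))\to(s(p),b(p)).$$

Otherwise, each $p$ has an open rectangle with rational corners that contains $(s(p),b(p))$ and contains no $(s(p'),b(p'))$ with $p'>p$. Different prices then have different rectangles. This is impossible, because there are uncountably many prices.

Fix such a $p$. Abbreviate the values at $p$ to $s,a,b$, and those at $p_n$ to $s_n,b_n$. Put

$$\varepsilon=\tfrac13\min\{s-S_1,\,b-m\},\qquad h(x,S)=v(x,S)-px.$$

By Proposition 1 and upper semicontinuity, the maximum of $h(\cdot,s)$ on $[m,b-\varepsilon]$ is less than $h(a,s)$. Using (R3), fix $n$ so large that $s<s_n<s+\varepsilon$, $b_n<b+\varepsilon$, and

$$h(x,S)<h(a,S)\quad\text{for all }x\in[m,b-\varepsilon],\ S\in[s,s_n]. \tag{6}$$

*The population.* Let $\beta=s+b-\varepsilon$. Participant 1 has type $(p,\min\{c,b+\varepsilon\})$, and participant 2 has type $(g'(\beta),s_n)$. Every strategy $x$ of participant 1 satisfies

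$$\beta-x\ge s-2\varepsilon>S_1\ge t.$$

By Proposition 2, participant 2 is an anchor, and his unique best response is

$$S=\min\{s_n,\beta-x\}\in(S_1,s_n].$$

*No equilibrium.* Against this $S$, participant 1 can always improve on $x$.

- If $x\le m$, then $\beta-x\ge s+2\varepsilon$, so $S=s_n$. Since $\sigma(s_n)=p_n>p$, the feasible strategy $b_n$ is strictly better.
- If $x>m$ and $S<s$, then $\sigma(S)<p$. The left endpoint of the gap at $(m,S)$ is strictly better.
- If $x>m$ and $S\ge s$, then $x\le\beta-S\le b-\varepsilon$. By (6), $a$ is strictly better. ∎

### A.3 Proposition 3

Non-concavity gives a point $(m,S)\in G_\delta$ with $S\ge t$. By openness, $\{m\}\times[S,S']\subset G_\delta$ for some $S'>S$. Let $b$ and $\sigma$ be the right endpoint and the slope of the gap at $(m,S)$. Let $a'$ and $\sigma'$ be the left endpoint and the slope at $(m,S')$. Then $a'<m<b$, and

$$0<\sigma(b-a')\le v(b,S)-v(a',S)<v(b,S')-v(a',S')\le\sigma'(b-a').$$

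The two weak inequalities follow from statement 3 of Proposition 1. The strict inequality between them follows from Definition 2, because this increment is not identically zero. Hence $\sigma<\sigma'$. ∎

### A.4 Theorem 2

By Theorem 1, we may assume that there is no rising gap. Let $v$ be contribution-aware on $[0,\delta]$. By Proposition 3, $v(\cdot,S)$ is concave on $[0,\delta]$ for $S\ge t$. Since $v(\delta,S)>v(0,S)$ for $S>t$, concavity gives $v(\varepsilon,S)>v(0,S)$ for these $S$ and all $\varepsilon\in(0,\delta]$. By Definition 2,

$$S\mapsto v(\varepsilon,S)-v(0,S)\ \text{ is strictly increasing on }[t,\infty). \tag{7}$$

*Participant 1.* Take $c,m,S_1,S_2$ from a falling gap. The function $\sigma=\sigma_c(m,\cdot)$ is continuous, nonincreasing and nonconstant on $[S_1,S_2]$. Only countably many of its values are taken more than once. So some value $p$ is taken at exactly one point $s$, with $S_1<s<S_2$. By openness and compactness, there is $\eta>0$ such that

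$$[m-2\eta,m+2\eta]\times[S_1,S_2]\subset G_c.$$

Participant 1 has type $(p,c)$. By Proposition 1, each of his best responses $x$ to any $S\in[S_1,S_2]$ satisfies

$$|x-m|>2\eta,\qquad x>m\ \text{ if }S<s,\qquad x<m\ \text{ if }S>s. \tag{8}$$

*Participant 2.* Put $\varepsilon=\min\{\delta,\eta,s-S_1,S_2-s\}$ and $T^\pm=s+m\pm\eta$. Both $T^\pm$ exceed $t$. For $q\ge0$, let

$$\Pi(q,T)=\max_{0\le y\le\varepsilon}\bigl(v(y,T)-qy\bigr).$$

This function is convex and Lipschitz in $q$. Wherever it is differentiable in $q$, the maximizer $y(q,T)$ is unique and equals $-\partial_q\Pi$. By (R2), $\Pi(0,T)=v(\varepsilon,T)$, and $\Pi(q,T)\to v(0,T)$ as $q\to\infty$. Therefore

$$\int_0^\infty y(q,T)\,dq=v(\varepsilon,T)-v(0,T).$$

By (7), there is $q>0$ at which the maximizers $y^\pm=y(q,T^\pm)$ are unique and $y^-<y^+$. Participant 2 has type $(q,\varepsilon)$.

If $T\ge T^+$ and $y<y^+$, Definition 2 gives

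$$v(y^+,T)-v(y,T)\ge v(y^+,T^+)-v(y,T^+)>q(y^+-y).$$

So all his best responses to $T\ge T^+$ are at least $y^+$. In the same way, all his best responses to $T\in[t,T^-]$ are at most $y^-$.

*Participant 3.* Let $d=s-(y^-+y^+)/2$. Then

$$t\le s-\varepsilon<d<s,\qquad d+y^-<s<d+y^+.$$

Participant 3 has type $(g'(d+c+\varepsilon),d)$. By Proposition 2, his unique best response is always $d$, so he is an anchor.

*No equilibrium.* Suppose $(x,y,d)$ is an equilibrium. Participant 1 faces $d+y\in[S_1,S_2]$, so (8) applies.

- If $x>m+2\eta$, then $d+x>T^+$. Hence $y\ge y^+$ and $d+y>s$, which forces $x<m$.
- If $x<m-2\eta$, then $t\le d+x<T^-$. Hence $y\le y^-$ and $d+y<s$, which forces $x>m$.

Both cases are contradictory. ∎

### A.5 Theorem 3 and Corollary 1

Clearly (a) implies (b). Theorems 1 and 2 show that (b) implies (c).

*(c) implies (d).* By (5) and (c), $\sigma_c$ is locally constant on $G_c\cap\{S\ge t\}$. This set is separable, so the set $E_c$ of values of $\sigma_c$ on it is countable. Suppose that $x<m<x'$, that $x$ and $x'$ are best responses of type $(p,c)$ to some $S\ge t$, and that $m$ is not. Then $(m,S)\in G_c$, and Proposition 1 forces $p=\sigma_c(m,S)\in E_c$.

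*(d) implies (a).* For a fixed capacity, best responses have a closed graph in $(p,S)$. Indeed, let $(x^n,p^n,S^n)\to(x,p,S)$, where $x^n$ is a best response at $(p^n,S^n)$. For every feasible $z$, upper semicontinuity and (R3) give

$$v(x,S)-px\ge\limsup_n\bigl(v(x^n,S^n)-p^nx^n\bigr)\ge v(z,S)-pz.$$

Let participant 1 be an anchor, and restrict him to $[t,c_1]$, where his payoff is concave. Every other participant then faces $S\ge t$. For $k\ne1$, choose prices $p_k^n\to p_k$ outside the countable exceptional set in (d).

At these prices, all best-response sets are nonempty compact intervals, so Kakutani's theorem gives an equilibrium of the restricted game. By the closed graph property, a subsequential limit is an equilibrium of the restricted game at the true prices. It is also an equilibrium of Game 1, because the anchor's unrestricted best responses lie in $[t,c_1]$.

If $v(\cdot,S)$ is concave for all $S\ge0$, all best-response sets are intervals. Kakutani's theorem then applies directly to any population.

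In Corollary 1, necessity of concavity on $[0,t]$ follows from Proposition 3 and Theorem 1. Concavity on $[0,t]$ extends to $[0,\infty)$, because (R1) makes the left slope at $t$ at least $g'(S+t)$. Conversely, concavity for all $S\ge t$ gives (c). ∎

## Appendix B: Proofs for Section 4

### B.1 Theorem 4

Since $g(S+t)/t\ge g'(S+t)$, the rule $v^*$ is concave in $x$. Existence follows from the last statement of Theorem 3.

For $x\le t$, the pro-rata payoff is $(x/t)(g(S+t)-pt)$, which is maximized at $0$ or at $t$. The pro-rata and CAFL payoffs agree on $\{0\}\cup[t,c]$, and this set contains all CAFL best responses. Hence $v^*$ preserves them.

Now let $v$ preserve the CAFL responses. Against $S$, the type $(g(S+t)/t,\,t)$ has $t$ as a CAFL best response. Its payoff from $t$ is zero under every access rule. Hence $v(x,S)\le v^*(x,S)$ on $[0,t]$, with equality at $0$ and $t$. Thus $\hat v_t=v^*$ on $[0,t]$ for every $S$.

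If $v(m,S)<v^*(m,S)$ for some $S\ge t$, then $(m,S)\in G_t$. The slope on $G_t$ is $g(S+t)/t$, which strictly increases with $S$. By openness there is a rising gap, and $v$ is unstable by Theorem 1. ∎

### B.2 Theorem 5

*Part 1.* Payoffs are concave, so first-order conditions characterize best responses. Substituting $S_k=B-x_k$ gives the following conditions.

| Strategy | It is a best response exactly when |
|---|---|
| $x_k=0$ | $B+t\le\psi_k$ |
| $0<x_k<t$ | $B+t-x_k=\psi_k$ |
| $x_k=t$ | $B\ge\psi_k$, and either $B\ge\beta_k$ or $c_k=t$ |
| $t<x_k<c_k$ | $B=\beta_k$ |
| $x_k=c_k>t$ | $B\le\beta_k$ |

If $t\le B\le\beta_k$, then $g(B)>Bg'(B)\ge tp_k$, so $B>\psi_k$. With this observation, the table is exactly (3). The same observation shows that $R_k$ has a closed graph on $[t,\infty)$.

*Part 2.* Let $B^0$ be the global batchsize of $x^0$. Utilities are nonnegative in every pro-rata equilibrium, so any such equilibrium works if $B^0=0$.

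Otherwise $B^0\ge t$. Let $M$ be the set of contributors in $x^0$. By Theorem 4 and the table, $t\le x_k^0\in R_k(B^0)$ for $k\in M$. We construct an equilibrium $x$ with global batchsize $B\ge B^0$ and with $x_k\le x_k^0$ for $k\in M$.

Suppose first that $\min R(B^0)\le B^0$. Set $x_k=\min R_k(B^0)$ for $k\notin M$, and let $x_k$ range over $[\min R_k(B^0),x_k^0]$ for $k\in M$. The resulting totals form an interval that contains $B^0$. A choice with total $B^0$ is an equilibrium by Part 1.

Suppose instead that $\min R(B^0)>B^0$. The correspondence $R$ is bounded and interval-valued, and has a closed graph. So the sets

$$\{B\ge B^0:\max R(B)\ge B\},\qquad\{B\ge B^0:\min R(B)\le B\}$$

are closed and nonempty, and they cover $[B^0,\infty)$. They therefore meet, at some $B>B^0$ with $B\in R(B)$. Choose $x_k\in R_k(B)$ with total $B$, which is an equilibrium by Part 1. For $k\in M$, either $\beta_k>B^0$ and $x_k^0=c_k$, or $\beta_k<B$ and $x_k\le t$. In both cases $x_k\le x_k^0$.

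Each $k\in M$ now faces $B-x_k\ge B^0-x_k^0$ and could still play $x_k^0$. His equilibrium utility is therefore at least his old utility. Everyone else had utility zero before and has nonnegative utility now. ∎

## Appendix C: Proof of Theorem 6

*Part 1.* The function $\sqrt\phi$ is concave, continuous, nonnegative and nondecreasing. It is therefore an infimum of affine functions $\alpha+\kappa x$ with $\alpha,\kappa\ge0$. For $Q(x)=x+S(\alpha+\kappa x)^2$ and $x>0$,

$$(\sqrt Q)''=\frac{2QQ''-(Q')^2}{4Q^{3/2}}=-\frac{1+4S\alpha\kappa}{4Q^{3/2}}<0.$$

Thus $\sqrt{x+\phi(x)S}$ is an infimum of concave functions, and so is concave. Composing with the increasing concave map $z\mapsto\ln(1+\xi z)$ shows that $v$ is concave in $x$ for every $S\ge0$. The last statement of Theorem 3 applies.

*Persistence of rising gaps.* Suppose $F_N\to F$ uniformly on $[0,c]\times[1,2]$. Suppose also that the envelope of $F$ in its first variable exceeds $F$ by at least a positive constant on $[m_1,m_2]\times[1,2]$, and that its slope there is larger at $2$ than at $1$. The envelopes converge uniformly, and the slope is the difference quotient (5). Hence $F_N$ has the same properties for large $N$.

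Positive rescalings of $x$, $S$ and $v$ preserve these properties. Below we take $S=\lambda N$ with $\lambda\in[1,2]$, so $S\ge t$ for large $N$.

*Part 2.* Since $\sqrt\phi$ is nondecreasing and constant on $[t,\infty)$, it already fails to be concave on $[0,t]$. So it has a gap there, with some slope $\sigma_0>0$. Put $N=1/\xi$. As $\xi\to0$,

$$\sqrt N\,v(x,\lambda N)=\sqrt N\ln\Bigl(1+N^{-1/2}\sqrt{x/N+\lambda\phi(x)}\Bigr)\to\sqrt\lambda\sqrt{\phi(x)}$$

uniformly on $[0,t]\times[1,2]$. The limit has the same gap for every $\lambda$, with slope $\sqrt\lambda\,\sigma_0$. On a compact subinterval of the gap, its distance from the envelope is bounded away from zero by upper semicontinuity. By persistence, $v$ has a rising gap for all small $\xi$, and Theorem 1 applies.

*Part 3.* For $\gamma\le2$, use Part 1. For $\gamma>2$, choose $c>0$ with $\xi\sqrt2\,c^{\gamma/2}<\gamma/2-1$. As $N\to\infty$,

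$$v\bigl(tN^{-1/\gamma}u,\lambda N\bigr)\to F(u,\lambda)=\ln\bigl(1+\xi\sqrt\lambda\,u^{\gamma/2}\bigr)$$

uniformly on $[0,c]\times[1,2]$. For $0<u\le c$, the derivative $\partial_u^2F$ has the sign of $\gamma/2-1-\xi\sqrt\lambda\,u^{\gamma/2}$, which is positive. Thus $F$ has the gap $(0,c)$, and its slope $F(c,\lambda)/c$ strictly increases with $\lambda$. Persistence and Theorem 1 finish the proof. ∎

## Appendix D: Proof of Proposition 4

The function $\nu$ is continuous, concave in $x$, and at most $f(x+S)$. So the rule is feasible and has the required form. It is individually rational because $f(x)\le0$ for $x\le1$, while $\nu=f(x+S)\ge f(x)$ for $x\ge1$.

Let $p<1$ be a unit cost. Contributing $0$ gives payoff $0$. For $0<x<1$, the payoff is $\max\{-px,\nu-px\}$. The first term is negative, and the second is strictly increasing on $[0,1]$. Hence no $x\in(0,1)$ is a best response.

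For $B\ge1$ we have $f'(B)=2/(B+1)^2\le1/2<11/20$. So participant 2 plays $0$ or $1$.

Since $f'(3)=1/8$, the unique optimum of participant 1 on $[1,\infty)$ is $x_1=3-x_2$. It gives him $1/2-(3-x_2)/8>0$, so it is his unique best response. The only candidate equilibria are therefore $(3,0)$ and $(2,1)$.

At $(3,0)$, participant 2 gains by contributing $1$, because $f(4)=3/5>11/20$. At $(2,1)$, he gains by contributing $0$, because $f(3)=1/2<11/20$. ∎
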